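# A Short Proof of Lipschitz Stability for Near-Optimal Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Royset states that near-optimal solutions of minimization problems on a metric space are Lipschitz stable, with modulus one, in a truncated distance between epi-graphs. It assumes a truncation radius large enough to capture the optimal values and the relevant solutions, and it enlarges the optimality tolerance by twice the distance plus a positive slack. The slack can be dropped for lower semicontinuous functions on a proper space. We obtain both assertions from one chain of three inequalities, with no preliminary estimate of optimal values and no subsequences. The same device gives the companion result for near-feasible solutions. It also shows that, under the same truncation assumptions, the slack can be dropped for all lower semicontinuous functions exactly when every closed ball other than the whole space is compact.

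**Keywords:** solution stability, near-optimality, near-feasibility, Attouch-Wets distance, Kenmochi condition.

## 1 Introduction

A small perturbation of a minimization problem can move its minimizers far, but near-minimizers behave better. The main stability result of Royset [6, Theorem 4.3] makes this precise without convexity or growth conditions. Let $\bar\eta$ be the truncated epi-graphical distance between $f$ and $g$, and let $\delta>0$. If the truncation captures both optimal values and a minimizing sequence of $f$, then every $\varepsilon$-minimizer of $g$ in the truncation region is at distance at most $\bar\eta$ from the set of $(\varepsilon+2\bar\eta+\delta)$-minimizers of $f$. For lower semicontinuous (lsc) functions on a proper metric space, $\delta=0$ is allowed. In this paper, we prove the full theorem in a few lines, directly from the definitions.

Estimates of this kind originate with Attouch and Wets [1, 2]; see also [5, Theorem 7.69] for convex functions on $\mathbb R^n$. The proof in [6] has three stages. It first compares the optimal values, then selects approximate minimizers in balls, and finally treats $\delta=0$ through nearest points in a sequence of level sets and a convergent subsequence. A later version [7, Proposition 2.2] removes lower semicontinuity. It also passes through the optimal values, and it covers only $\delta>0$. For a version on $\mathbb R^n$, see [8, Theorem 6.56] and its restatement in [4, Proposition 2.2].

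Our ingredients are not new. We apply the Kenmochi condition of [1] once in each direction, as does [6], and we follow the pattern of the familiar argument that a uniform error $\eta$ turns $\varepsilon$-minimizers into $(\varepsilon+2\eta)$-minimizers. What changes is the order of the limits. In [6], one parameter serves as both the radius of a ball and the error in function value. The ball therefore shrinks as the error decreases, and points must be tracked through the limit. We hold the radius fixed and minimize the error first. This gives an exact bound on the infimum of $f$ over a single ball, from which the cases $\delta>0$ and $\delta=0$ are read off together.

The paper proceeds as follows. Section 2 fixes notation. Section 3 proves the theorem and its counterparts for level sets and near-feasible solutions. Section 4 identifies the spaces in which $\delta=0$ is always allowed for lsc functions. An appendix relates the distances.

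## 2 Background

Let $(X,d)$ be a metric space with a fixed point $\tilde x$. We write $\mathbb B(x,r)$ for the closed ball with center $x$ and radius $r$, and set $\mathbb B_\rho:=\mathbb B(\tilde x,\rho)$. The space is *proper* if all closed balls are compact. For $f:X\to\overline{\mathbb R}:=[-\infty,\infty]$, let $\operatorname{lev}_t f:=\{x: f(x)\le t\}$ and, when $\inf f$ is finite,
$$\varepsilon\text{-argmin}\,f:=\operatorname{lev}_{\inf f+\varepsilon}f .$$
The *excess* of $C$ over $D$ is $e(C,D):=\sup_{x\in C}\operatorname{dist}(x,D)$, with $\operatorname{dist}(x,\emptyset)=\infty$ and $e(\emptyset,D)=0$.

Given $f,g:X\to\overline{\mathbb R}$ and $\rho\in[0,\infty)$, consider the Kenmochi condition on $\eta\in[0,\infty)$:
$$\inf\nolimits_{\mathbb B(x,\eta)}f\le\max\{g(x),-\rho\}+\eta\quad\text{for all }x\in\operatorname{lev}_\rho g\cap\mathbb B_\rho. \tag{1}$$
We call $\eta$ *admissible* if (1) holds both as written and with $f$ and $g$ interchanged. As in [6], set
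$$\eta^+_\rho(f;g):=\inf\{\eta:\ \eta\text{ satisfies (1)}\},\qquad \hat{\mathbf d}^0_\rho(f,g):=\inf\{\eta:\ \eta\text{ is admissible}\}.$$

The solution estimates of [6] are stated in terms of these two quantities. To connect them with epi-graphs, give $X\times\mathbb R$ the metric $\max\{d(x,y),|s-t|\}$ and let $\mathbb S_\rho:=\mathbb B_\rho\times[-\rho,\rho]$. The truncated Hausdorff distance and the Attouch-Wets distance are, respectively,
$$\hat{\mathbf d}_\rho(f,g):=\max\{e(\operatorname{epi}f\cap\mathbb S_\rho,\operatorname{epi}g),\ e(\operatorname{epi}g\cap\mathbb S_\rho,\operatorname{epi}f)\},$$
$$\mathbf d(f,g):=\int_0^\infty\sup\nolimits_{\mathbb S_\tau}\big|\operatorname{dist}(\cdot,\operatorname{epi}f)-\operatorname{dist}(\cdot,\operatorname{epi}g)\big|\,e^{-\tau}\,d\tau .$$

The following facts are known; see [6, Section 3] and [7, Proposition 4.1]. The proof of Theorem 3.1 does not use them.

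**2.1 Proposition** (relations among distances) *Let $f,g:X\to\overline{\mathbb R}$ and $\rho\in[0,\infty)$.*

*(i) If $f\not\equiv\infty$, then (1) holds for all large $\eta$. Thus $\eta^+_\rho(f;g)$ is finite, and so is $\hat{\mathbf d}^0_\rho(f,g)$ if also $g\not\equiv\infty$.*

*(ii) If $f,g\not\equiv\infty$, then $\hat{\mathbf d}^0_\rho(f,g)\le\hat{\mathbf d}_\rho(f,g)\le e^\rho\,\mathbf d(f,g)$.*

**Proof.** See appendix. □

## 3 Solution Estimates

The next statement contains [6, Theorem 4.3]. The one outside fact it needs is the Weierstrass theorem: an lsc function attains its infimum on every nonempty compact set.

**3.1 Theorem** (stability of near-optimal solutions) *Let $f,g:X\to\overline{\mathbb R}$, $\rho\in(0,\infty)$, and $\varepsilon\ge0$ satisfy*
$$\inf f\in[-\rho,\rho),\qquad\inf g\in[-\rho,\rho-\varepsilon],\qquad\gamma\text{-argmin}\,f\cap\mathbb B_\rho\ne\emptyset\ \text{ for all }\gamma>0 .$$
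*Set $\bar\eta=\hat{\mathbf d}^0_\rho(f,g)$. Then, for every $\delta>0$,*
$$e\big(\varepsilon\text{-argmin}\,g\cap\mathbb B_\rho,\ (\varepsilon+2\bar\eta+\delta)\text{-argmin}\,f\big)\le\bar\eta. \tag{2}$$
*The bound also holds with $\delta=0$ if $f$ attains its infimum on every closed ball, and in particular if $f$ is lsc and $X$ is proper.*

**Proof.** For small $\gamma$, the $\gamma$-minimizers of $f$ in $\mathbb B_\rho$ belong to $Z=\operatorname{lev}_\rho f\cap\mathbb B_\rho$, so $\inf_Zf=\inf f$.

Fix $x\in\varepsilon\text{-argmin}\,g\cap\mathbb B_\rho$ and $r>\bar\eta$. Since $g(x)\le\rho$ and $f,g\ge-\rho$, every admissible $\eta\le r$ and every $z\in Z$ satisfy
$$\inf\nolimits_{\mathbb B(x,r)}f\ \le\ g(x)+\eta\ \le\ \inf\nolimits_{\mathbb B(z,\eta)}g+\varepsilon+\eta\ \le\ f(z)+\varepsilon+2\eta,$$
by admissibility at $x$, $\varepsilon$-optimality of $x$, and admissibility at $z$, in that order. The left-hand side involves neither $z$ nor $\eta$. Taking the infimum over both gives
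$$\inf\nolimits_{\mathbb B(x,r)}f\le\inf f+\varepsilon+2\bar\eta. \tag{3}$$
Hence $\mathbb B(x,r)$ meets $(\varepsilon+2\bar\eta+\delta)\text{-argmin}\,f$ if $\delta>0$, and also if $\delta=0$ and the infimum on the left is attained. Since $r>\bar\eta$ is arbitrary, (2) follows. □

In this proof the optimal values are never compared, and the case $\delta=0$ has no argument of its own. The constants are those of [6], where they are shown to be sharp.

Increasing $\bar\eta$ only weakens (2). By Proposition 2.1(ii), the theorem therefore also holds with $\hat{\mathbf d}_\rho(f,g)$ or $e^\rho\mathbf d(f,g)$ in place of $\bar\eta$. The first choice gives the estimate for near-minimizers in [7, Proposition 2.2].

The attainment condition reaches beyond proper spaces. In a reflexive Banach space, closed balls are weakly compact and convex lsc functions are weakly lsc. Under the assumptions of the theorem, $\delta=0$ is thus allowed there whenever $f$ is convex and lsc, with no further condition on $g$.

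Holding the radius fixed also gives the level-set estimate [6, Theorem 4.5].

**3.2 Proposition** (stability of level sets) *Let $f,g:X\to\overline{\mathbb R}$ with $f\not\equiv\infty$, $\rho\in[0,\infty)$, $t\in[-\rho,\rho]$, and $\eta^+=\eta^+_\rho(f;g)$. Then, for every $\gamma>0$,*
$$e\big(\operatorname{lev}_tg\cap\mathbb B_\rho,\ \operatorname{lev}_{t+\eta^++\gamma}f\big)\le\eta^+ .$$
*The bound also holds with $\gamma=0$ if $f$ attains its infimum on every closed ball.*

**Proof.** Fix $x\in\operatorname{lev}_tg\cap\mathbb B_\rho$ and $r>\eta^+$. Every $\eta\le r$ satisfying (1) gives $\inf_{\mathbb B(x,r)}f\le t+\eta$. Therefore $\inf_{\mathbb B(x,r)}f\le t+\eta^+$, and in either case $\mathbb B(x,r)$ meets $\operatorname{lev}_{t+\eta^++\gamma}f$. □

Near-optimal near-feasible solutions form a level set, so [6, Theorem 4.6] follows at once. We write its solution sets out explicitly. Its assumption that the second problem has a minimizer in $\mathbb B_\rho$ turns out to be unnecessary.

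**3.3 Corollary** (stability of near-optimal near-feasible solutions) *Let $f_0,f,g_0,g:X\to\overline{\mathbb R}$ and $\varepsilon,\rho,\sigma,\sigma_0,\alpha,\delta\in[0,\infty)$. Suppose that*

*(i) $g_0\le f_0+\sigma_0$ and $g\le f+\sigma$ on $\mathbb B_\rho$;*

*(ii) $v=\inf\{f_0(x):f(x)\le-\sigma\}$ is finite and is attained at a feasible point $z\in\mathbb B_\rho$;*

*(iii) $w=\inf\{g_0(x):g(x)\le0\}\in[-\rho,\rho-\varepsilon]$.*

*Let $F=f_0$ on $\operatorname{lev}_{\alpha-\sigma}f$ and $G=g_0$ on $\operatorname{lev}_\delta g$, with both equal to $\infty$ elsewhere. Then $\eta^+=\eta^+_\rho(F;G)$ is finite and, for every $\gamma>0$, the sets*
$$C=\{x\in\mathbb B_\rho:\ g_0(x)\le w+\varepsilon,\ g(x)\le\delta\},$$
$$D=\{x\in X:\ f_0(x)\le v+\varepsilon+\eta^++\sigma_0+\gamma,\ f(x)\le\alpha-\sigma\}$$
*satisfy $e(C,D)\le\eta^+$. If $X$ is proper and $f_0,f$ are lsc, then $\gamma=0$ is allowed.*

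**Proof.** Since $F(z)=v$, Proposition 2.1(i) shows that $\eta^+$ is finite. By (i), $g(z)\le0$ and hence $w\le g_0(z)\le v+\sigma_0$. With $t=w+\varepsilon\in[-\rho,\rho]$, we then have $C=\operatorname{lev}_tG\cap\mathbb B_\rho$ and $D\supset\operatorname{lev}_{t+\eta^++\gamma}F$. Apply Proposition 3.2, noting for the last claim that $F$ is lsc when $f_0$ and $f$ are. □

## 4 The Role of Compactness

Inequality (3) also settles how much compactness the case $\delta=0$ requires. Following Beer [3], we say that $X$ has *nice closed balls* if every closed ball other than $X$ is compact. Proper spaces have this property, and so does an infinite set with the 0-1 metric, which is not proper. Infinite-dimensional normed spaces do not have it. The counterexample in the next proof adapts the sharpness example that follows Theorem 4.3 in [6].

**4.1 Theorem** (characterization of zero slack) *The following are equivalent:*

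*(i) $X$ has nice closed balls.*

*(ii) The bound (2) holds with $\delta=0$ whenever $f$ and $g$ are lsc and $f,g,\rho,\varepsilon$ satisfy the assumptions of Theorem 3.1.*

**Proof.** Suppose that (i) holds. Let $x\in\varepsilon\text{-argmin}\,g\cap\mathbb B_\rho$ and $S=(\varepsilon+2\bar\eta)\text{-argmin}\,f$. If $\varepsilon+2\bar\eta=0$, then (3) and lower semicontinuity give
$$f(x)=\sup\nolimits_{r>0}\inf\nolimits_{\mathbb B(x,r)}f\le\inf f,$$
so $x\in S$. Otherwise $S$ is nonempty. For $r>\bar\eta$, the ball $\mathbb B(x,r)$ is either all of $X$ or compact, and in the latter case the infimum on the left of (3) is attained. Either way the ball meets $S$, which proves (ii).

Now suppose that (i) fails. Then there are a noncompact ball $\mathbb B(x,r)$, necessarily with $r>0$, and a point $z$ outside it. Choose distinct points $y^\nu\in\mathbb B(x,r)$, $\nu=1,2,\dots$, with no cluster point in $X$, and set
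$$f(z)=-r,\qquad f(y^\nu)=r+1/\nu,\qquad g(x)=g(z)=0,$$
with all other values equal to $\infty$. The level sets of both functions have no accumulation points, so $f$ and $g$ are lsc. The assumptions of Theorem 3.1 hold with $\varepsilon=0$ and $\rho=\max\{r,d(\tilde x,x),d(\tilde x,z)\}$.

We claim that $\bar\eta=r$. In one direction,
$$\inf\nolimits_{\mathbb B(x,r)}f=g(x)+r,\qquad\inf\nolimits_{\mathbb B(z,r)}f\le g(z)+r.$$
In the other, if $f(u)<\infty$, then $\mathbb B(u,r)$ contains $x$ or $z$, so $\inf_{\mathbb B(u,r)}g=0\le f(u)+r$. Thus $r$ is admissible. Conversely, any admissible $\eta$ satisfies $0\le\inf_{\mathbb B(z,\eta)}g\le-r+\eta$, which proves the claim.

Consequently, $2\bar\eta\text{-argmin}\,f=\operatorname{lev}_rf=\{z\}$. The point $x$ minimizes $g$, lies in $\mathbb B_\rho$, and has $d(x,z)>\bar\eta$. Hence (ii) fails. □

## Appendix

**Proof of Proposition 2.1.** For (i), choose $y$ with $f(y)<\infty$ and let $\eta\ge\rho+\max\{d(\tilde x,y),f(y)\}$. Then $y\in\mathbb B(x,\eta)$ for every $x\in\mathbb B_\rho$, and $f(y)\le-\rho+\eta$. This gives (1).

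For (ii), let $\eta>\hat{\mathbf d}_\rho(f,g)$, $x\in\operatorname{lev}_\rho g\cap\mathbb B_\rho$, and $t=\max\{g(x),-\rho\}$. Since $(x,t)\in\operatorname{epi}g\cap\mathbb S_\rho$, some $(y,s)\in\operatorname{epi}f$ lies within $\eta$ of it, so $y\in\mathbb B(x,\eta)$ and $f(y)\le s\le t+\eta$. By symmetry, $\eta$ is admissible, and the first inequality follows.

For $\tau\ge\rho$, the supremum in the definition of $\mathbf d(f,g)$ is at least $\hat{\mathbf d}_\rho(f,g)$, as one sees by restricting it to points of the two epi-graphs in $\mathbb S_\rho$. Integrating over $\tau\ge\rho$ gives the second inequality. □

## References

[1] H. Attouch and R. J-B Wets. Quantitative stability of variational systems: I. The epigraphical distance. *Transactions of the American Mathematical Society*, 328(2):695–729, 1991.

[2] H. Attouch and R. J-B Wets. Quantitative stability of variational systems: III. ε-approximate solutions. *Mathematical Programming*, 61:197–214, 1993.

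[3] G. Beer. Metric spaces with nice closed balls and distance functions for closed sets. *Bulletin of the Australian Mathematical Society*, 35:81–96, 1987.

[4] J. Deride and J. O. Royset. Approximations of Rockafellians, Lagrangians, and dual functions. arXiv:2404.18097, 2024.

[5] R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.

[6] J. O. Royset. Approximations and solution estimates in optimization. *Mathematical Programming*, 170:479–506, 2018. Numbering and comparisons refer to the preprint of April 6, 2016.

[7] J. O. Royset. Stability and error analysis for optimization and generalized equations. *SIAM J. Optimization*, 30(1):752–780, 2020. Numbering refers to arXiv:1903.08754.

[8] J. O. Royset and R. J-B Wets. *An Optimization Primer*. Springer, 2021.
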